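# A SHARP CLASSIFIER-QUALITY THRESHOLD FOR HIERARCHICAL MULTI-LABEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The optimal second-stage ranking in hierarchical multi-label classification sorts the posterior class probabilities, known as mLPRs. Message passing computes them on a tree, but on a directed acyclic graph (DAG) they are NP-hard to approximate in the worst case. We show that, for scores drawn from the model, tractability has a sharp threshold in the quality of the classifiers. Let $\rho$ be the Bhattacharyya coefficient between the positive and negative score distributions, and let $b$ be the growth rate of induced paths in the dependency graph. If $\rho b<1$, neighborhood approximations converge exponentially fast, and a fully polynomial algorithm computes all mLPRs. This holds for every binary Bayesian network, with no restriction on its conditional probabilities. Conversely, for every pair of score distributions with $0<\rho<1$ and every $b>1/\rho$, there are bounded-degree hierarchies of growth rate $b$, obeying the OR rule, on which neighborhoods of nearly linear radius fail. If one-way functions exist, there are also such hierarchies on which every polynomial-time algorithm fails.

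**Keywords** multi-label classification, hierarchy, mLPR, Bayesian network, computational threshold

## 1 Introduction

Hierarchical multi-label classification (HMC) assigns an individual to several classes that are arranged in a tree or a DAG. Diseases and gene functions are standard examples. A common strategy trains one classifier per class and then combines the scores (Barutcuoglu et al., 2006). Ye et al. (2022) identified the ideal combination: sorting the multivariate local precision rates (mLPRs) maximizes the conditional expected area under the hit curve (ceAUHC). They considered an independence approximation, a neighborhood approximation and a full version of the mLPR, and asked how data quality and sample size should guide the choice. The revised version of their paper bounds the estimation error. On a DAG, the choice is a problem even when the model is known, because the full version may be impossible to compute.

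One line of work addresses this in the worst case. Inference in Bayesian networks is NP-hard (Cooper, 1990), even approximately (Dagum and Luby, 1993). Merely counting the ancestor-closed label sets of a $K$-class DAG is a form of the problem #BIS, for which subexponential algorithms were found only recently (Liu and Yin, 2026). Sharp thresholds are known for particular models, in terms of the interaction strength and the degree or connective constant (Weitz, 2006; Sly, 2010; Sinclair et al., 2017). They do not cover arbitrary hard constraints between labels.

Another line uses the randomness of the observations. Globerson et al. (2014) bound the prediction error on particular graph families. Cluster counting gives noise thresholds for sparse codes (Decreusefond and Zémor, 1997; Gottesman, 2014), but does not by itself give an efficient decoder. Zhang and Gopalakrishnan (2025) show that sufficiently weak noise on a Gibbs distribution can be reversed locally. Locality is also insufficient for a polynomial algorithm, since a neighborhood of logarithmic radius can contain polynomially many classes.

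In this article, we locate the threshold at $\rho b=1$. Below it, we prove locality (Theorem 5) and give a polynomial-time posterior sampler (Theorem 7). Above it, we show that both can fail, whatever the shape of the score distributions (Theorem 9). To our knowledge, neither the general algorithm nor the matching threshold was known.

Several tools are borrowed. We use disagreement percolation (van den Berg, 1993), a tree-graph bound (Aizenman and Newman, 1984), canonical paths (Jerrum and Sinclair, 1989), and annealing under weak Poincaré inequalities (Huang et al., 2025). The lower bound adapts private circuits (Ishai et al., 2003; Duc et al., 2014; Ananth et al., 2018).

Section 2 sets up the model, and Section 3 studies its posterior. Section 4 gives the algorithm, Section 5 shows that the threshold is sharp, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notation and Model

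### 2.1 Notation

The classes $[K]=\{1,\dots,K\}$ form a DAG, numbered so that parents precede children. Class $k$ has parents $pa(k)$, a label $Y_k\in\{0,1\}$ and a score $S_k$.

The *dependency graph* $\Gamma$, also called the moral graph, joins two classes if they lie in a common family $\{k\}\cup pa(k)$. Its degrees are at most $\Delta$, where $\Delta\ge2$. Distances and connectivity refer to $\Gamma$. A path is *induced* if its vertices are distinct and only consecutive ones are adjacent.

We say that $\Gamma$ has **growth $(A,b)$** if, for every $\ell\ge0$, at most $Ab^\ell$ induced paths with $\ell$ edges start at any given class. This bounds the degree by $Ab$. Conversely, every $\Gamma$ has growth $(2,\Delta-1)$.

For a label vector $y$ and a set $C$, let $y^C$ be $y$ with the coordinates in $C$ flipped. We write TV for total variation distance.

### 2.2 Model

The labels and scores of an individual have joint density
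$$\prod_{k=1}^K p_k(y_k\mid y_{pa(k)})\,f^{(k)}_{y_k}(s_k).\tag{2.1}$$
Under the **AND rule**, a class can be positive only if all its parents are positive. Under the **OR rule**, a non-root class can be positive only if some parent is positive. Ye et al. consider both rules, and on a forest both give their model. Our positive results require neither rule, except where stated.

The quality of classifier $k$ is measured by
$$\rho_k=\int\sqrt{f_0^{(k)}f_1^{(k)}},$$
which is $0$ for a perfect classifier and $1$ for a useless one.

An algorithm receives the tables $p_k$ and the likelihoods of the observed scores. Our running times count arithmetic operations and coin flips. Expectations are over scores drawn from (2.1) and over the algorithm's coins.

## 3 Problem Formulation and The Posterior

### 3.1 Motivation

The mLPR of class $k$ is $\eta_k=\mathbb P(Y_k=1\mid S)$. Let $\eta_k^{(r)}$ condition only on the scores within distance $r$ of $k$. Then $r=0$ is the independence approximation, and on a forest $r=1$ is the neighborhood approximation.

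For $M$ independent individuals there are $n=MK$ objects. A ranking $\pi$ that puts object $\pi_i$ in position $i$ has ceAUHC $\sum_i(n-i+1)\eta_{\pi_i}$. This equals $\sum_i\eta_i$ plus the sum, over all pairs, of the mLPR of the earlier member. The shortfall from sorting the true mLPRs is therefore
$$\mathrm{Reg}(\pi)=\sum_{i\text{ ranked before }j}(\eta_j-\eta_i)_+.\tag{3.1}$$
In particular, sorting estimates $\hat\eta$ gives
$$\mathrm{Reg}\le n\sum_i|\hat\eta_i-\eta_i|.\tag{3.2}$$

The following condition allows classifiers of mixed quality.

**Assumption 1** *There are $A\ge1$ and $\lambda<1$ such that, for every class $v_0$ and every $\ell\ge0$,*
$$\sum_{\text{induced paths }(v_0,\dots,v_\ell)}\ \prod_{i=1}^{\ell}\rho_{v_i}\le A\lambda^\ell.$$

Growth $(A,b)$ and $\rho_k\le\rho<1/b$ imply this with $\lambda=\rho b$. By enlarging $\lambda$, we may take $\lambda\ge1/4$.

For example, the high-quality scores in the simulations of Ye et al. are Beta$(6,2)$ against Beta$(2,6)$. They have $\rho=0.3$, so they permit any $b<10/3$. The medium-quality scores have $\rho=0.8$ and permit $b<5/4$.

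### 3.2 Disagreement Between Two Posterior Draws

The *clusters* of a pair $(y,y')$ are the connected components of $\{k:y_k\ne y'_k\}$. A distribution *factorizes* if it is a product of nonnegative functions, each depending on a clique of $\Gamma$. The posterior given any subset of the scores factorizes.

**Proposition 2** *If $\mu$ factorizes and $C$ is a cluster of $(y,y')$, then $\mu(y)\mu(y')=\mu(y^C)\mu(y'^C)$.*

**Proof** A clique that meets $C$ meets no other cluster. On such a clique, flipping $C$ exchanges $y$ and $y'$. On every other clique it changes nothing. ■

Fix $J\subseteq[K]$, and let $Y'$ be a conditionally independent copy of $Y$ given $S_J$. Put $D=\{k\in J:Y_k\neq Y'_k\}$. The next bound does not depend on the law of the labels.

**Proposition 3** *For every nonempty $B\subseteq J$, we have $\mathbb P(B\subseteq D)\le\prod_{k\in B}\rho_k$.*

**Proof** Let $p(a,s)$ be the density of $(Y_B,S_J)$, and let $\bar a$ be the complement of $a$. Since $p(s)\ge\sqrt{p(a,s)p(\bar a,s)}$,
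$$\mathbb P(B\subseteq D)=\sum_a\int\frac{p(a,s)p(\bar a,s)}{p(s)}\,ds\le\sum_a\int\sqrt{p(a,s)p(\bar a,s)}\,ds.$$
Now $p(a,s)=p(a,s_{J\setminus B})\prod_{k\in B}f^{(k)}_{a_k}(s_k)$. Integrating over $s_B$ produces $\prod_{k\in B}\rho_k$. The remaining factor is at most one by Cauchy–Schwarz. ■

**Proposition 4** *Under Assumption 1, put $\theta=\frac12\log(1/\lambda)$ and $\beta=A/(\theta(1-\sqrt\lambda))$. The probability that $D$ has a component with more than $L$ classes is at most $4Ke^{-L/(2\beta)}$.*

**Proof** Let $C$ be the component containing a fixed $v$, taken to be empty if $v\notin D$. Then $|C|^s$ counts the tuples $(u_1,\dots,u_s)\in C^s$.

Given a tuple, start from $T_0=\{v\}$. Let $P_i$ be a shortest path within $D$ from $T_{i-1}$ to $u_i$, possibly of length zero, and put $T_i=T_{i-1}\cup P_i$. Each $P_i$ is induced and meets $T_{i-1}$ only at its first vertex. The sequence of paths determines the tuple.

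Fix the lengths $\ell_1,\dots,\ell_s$, with sum $\Lambda$. Each path has at most $1+\Lambda$ possible first vertices. Apply Proposition 3 to $T_s$, and sum over $P_s,\dots,P_1$ in this order using Assumption 1. We obtain
$$\mathbb E|C|^s\le\sum_{\ell_1,\dots,\ell_s\ge0}(1+\Lambda)^sA^s\lambda^\Lambda\le\lambda^{-1/2}s!\,\beta^s,$$
where the last step uses $(1+\Lambda)^s\le s!\,\theta^{-s}e^{\theta(1+\Lambda)}$. Hence $\mathbb Ee^{|C|/(2\beta)}\le2\lambda^{-1/2}\le4$. Markov's inequality and a union bound over $v$ finish the proof. ■

### 3.3 Neighborhood Approximations

**Theorem 5** *Under Assumption 1, for every class $k$ and every radius $r$,*
$$\mathbb E\big(\eta_k-\eta_k^{(r)}\big)^2\le A\lambda^r.$$

**Proof** Let $J$ be the ball of radius $r$ around $k$, and let $\partial$ be the set of classes at distance exactly $r$. By factorization,
$$\phi(Y):=\mathbb E[Y_k\mid S,Y_\partial]=\mathbb E[Y_k\mid S_J,Y_\partial].$$
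We have $\eta_k=\mathbb E[\phi\mid S]$ and $\eta_k^{(r)}=\mathbb E[\phi\mid S_J]$. By Jensen's inequality, the error is at most
$$\mathbb E\,\mathrm{Var}(\phi\mid S_J)=\mathbb E\,\mathrm{Cov}(Y_k,\phi\mid S_J)=\tfrac12\,\mathbb E\big[(Y_k-Y'_k)(\phi(Y)-\phi(Y'))\big].$$
If the cluster of $k$ misses $\partial$, flipping it in both copies reverses the sign of the last product. Such pairs cancel by Proposition 2.

Otherwise, take a shortest path from $k$ to $\partial$ within that cluster. Its first $r$ edges form an induced path in $D$. By Proposition 3 and Assumption 1, this has probability at most $A\lambda^r$. ■

## 4 Ranking Algorithm based on Sampled mLPRs

### 4.1 Cluster Moves

Let $\mathcal C$ be the family of nonempty connected sets of at most $L$ classes. A connected set of size $s$ is traced by a walk of length $2(s-1)$. So $|\mathcal C|\le K\Delta^{2L}$, and $\mathcal C$ can be listed by enumerating walks.

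A **cluster move** for $\mu$ picks $C\in\mathcal C$ uniformly and replaces $y$ by $y^C$ with probability
$$a_C(y)=\frac{\mu(y^C)}{\mu(y)+\mu(y^C)},\qquad 0/0:=0.$$
It needs $\mu$ only up to normalization. With hard constraints, these moves may fail to connect the support of $\mu$. The next result shows that this does little harm.

**Proposition 6** *Suppose that $\mu$ factorizes, and that two independent draws from $\mu$ have a cluster larger than $L$ with probability at most $\delta$. Start from any law $\nu\le2\mu$. After $T$ cluster moves, the TV distance to $\mu$ is at most $\sqrt{K|\mathcal C|/T}+\sqrt\delta$.*

**Proof** The transition operator $P$ is an average of orthogonal projections in $L^2(\mu)$. Its Dirichlet form is
$$\mathcal E(g)=\frac1{2|\mathcal C|}\sum_{C,z}\mu(z)a_C(z)\big(g(z)-g(z^C)\big)^2.$$

Let $0\le g\le2$, and let $Y,Y'$ be independent draws. Transform $Y$ into $Y'$ by flipping their clusters in order of smallest element. By Cauchy–Schwarz, $(g(Y)-g(Y'))^2$ is at most $K$ times the sum of the squared increments.

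Consider the pairs that have a given $C$ as a cluster. By Proposition 2, flipping all earlier clusters in both copies is a measure-preserving bijection of this set. Thus the step $z\to z^C$ is used with probability
$$q_C(z)=\mathbb P(Y=z,\ C\text{ is a cluster}).$$
Flipping $C$ itself shows that $q_C(z)=q_C(z^C)$. Therefore
$$q_C(z)\le\min\{\mu(z),\mu(z^C)\}\le2\mu(z)a_C(z).$$
Treating separately the pairs that have a large cluster, we get
$$\mathrm{Var}_\mu(g)=\tfrac12\mathbb E(g(Y)-g(Y'))^2\le2K|\mathcal C|\,\mathcal E(g)+2\delta.\tag{4.1}$$

The density after $t$ moves is $g_t=P^t(\nu/\mu)$, which takes values in $[0,2]$. Since $P$ is positive semidefinite, $\mathrm{Var}(g_t)-\mathrm{Var}(g_{t+1})\ge\mathcal E(g_t)$. As $\mathrm{Var}(g_0)\le1$, some $t<T$ has $\mathcal E(g_t)\le1/T$. By (4.1),
$$\mathrm{Var}(g_T)\le\mathrm{Var}(g_t)\le2K|\mathcal C|/T+2\delta.$$
The TV distance is at most $\frac12\sqrt{\mathrm{Var}(g_T)}$. ■

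### 4.2 Algorithm

Proposition 6 requires a good initial law, and the topological order supplies one. The first $j$ classes form a model of the form (2.1), and their observed scores are a draw from that model. So Proposition 4 applies at every stage if we add the classes in order.

Put
$$w_j(a)=\frac{f_a^{(j)}(S_j)}{\max\{f_0^{(j)}(S_j),f_1^{(j)}(S_j)\}}.$$
Let $\mu_j$ be the law of $Y_{[j]}$ given $S_{[j]}$, and let $\nu_j$ be its law given $S_{[j-1]}$. We introduce the new score gradually, through
$$\nu_{j,t}(y)\propto\nu_j(y)\max\{w_j(y_j),2^{-t}\},\qquad t=0,1,\dots,H.$$
All these laws factorize and are known up to normalization. Moves at stage $j$ use only the sets in $\mathcal C$ that lie in $[j]$.

**Algorithm 1** The sequential cluster sampler.

**Input:** The model, the scores, and integers $L,H,T$.

**Procedure:** For $j=1,\dots,K$:

1. Extend the current vector $X$ by drawing $X_j\sim p_j(\cdot\mid X_{pa(j)})$.
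2. For $t=1,\dots,H$, apply $T$ cluster moves for $\nu_{j,t}$ to $X$.

**Output:** The label vector $X$.

**Theorem 7** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there are explicit $L,H,T$ such that Algorithm 1 runs in time $(K/\varepsilon)^c$ and*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X\mid S),\mathrm{Law}(Y\mid S)\big)\le\varepsilon.$$
*The constant $c$ depends only on $A,\lambda,\Delta$.*

The proof is in Appendix A.1.

**Corollary 8** *Under Assumption 1, estimates with $\mathbb E\max_k|\hat\eta_k-\eta_k|\le\varepsilon$ can be computed in time polynomial in $K/\varepsilon$ per individual. Sorting them gives $\mathbb E\,\mathrm{Reg}\le\varepsilon n^2$. Under the AND rule, with ties broken in topological order, this ranking always respects the hierarchy.*

**Proof** Average $R$ independent runs of accuracy $\varepsilon/2$. By Hoeffding's lemma, the expected maximal error is at most $\varepsilon/2+\sqrt{\log(2K)/(2R)}$. Take $R=\lceil2\varepsilon^{-2}\log(2K)\rceil$ and apply (3.2).

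The sampler never leaves the support of the prior. Under the AND rule, every output, and hence the average, is at least as large at a parent as at its child. ■

## 5 Sharpness of The Threshold

We now give every class the same score densities $f_0,f_1$. Write
$$\rho=\int\sqrt{f_0f_1},\qquad\omega=\int\min\{f_0,f_1\}.$$
A score can be generated by drawing, with probability $\omega$, from the *common part* $\min\{f_0,f_1\}/\omega$, which does not depend on the label.

In this section, algorithms read polynomially many bits of their input, and cryptographic security is against polynomial-size circuits.

For a lower bound on the regret of order $K^2$, we use the **strong generator assumption**. It says that for every integer $s\ge2$ there are $\gamma\in(0,1)$ and maps $\{0,1\}^u\to\{0,1\}^{su}$, computed with $O(u)$ gates, whose output on a uniform seed cannot be distinguished from uniform with advantage above $2^{-\gamma u}$ for large $u$. This is conjectured for local generators; see Applebaum (2017).

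**Theorem 9** *Fix any $f_0,f_1$ with $0<\rho<1$ and any $b>1/\rho$. Each statement below holds for some infinite sequence of OR models with these score densities and growth $(A,b)$, where $A$ is constant along the sequence.*

*(a) Some class $k$ has $\mathbb E|\eta_k-\eta_k^{(r)}|\ge\omega/5$ for all $r\le K/(\log K)^{O(1)}$.*

*(b) If one-way functions exist, there is a class $k$ such that every polynomial-time estimate has $\mathbb E|\hat\eta_k-\eta_k|\ge\omega/5$ for large $K$.*

*(c) Under the strong generator assumption, there is $c>0$ such that every polynomial-time ranking of one individual has $\mathbb E\,\mathrm{Reg}\ge cK^2$ for large $K$.*

*Statements (a) and (b) also hold with the growth condition replaced by $\Delta\le C/\omega$, for an absolute constant $C$.*

The proof is in Appendix A.2. It splits each bit of a computation into random shares and sends each share down a chain of $\ell$ classes. A share stays hidden with probability about $\rho^\ell$, so about $\rho^{-\ell}$ shares hide the bit. Branching by this factor once every $\ell$ steps gives growth rate close to $1/\rho$.

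For classifiers that either report the true label or abstain, with a fixed abstention probability, we have $\omega=\rho$. In terms of the degree alone, their critical quality thus lies between $1/(\Delta-1)$ and $C/\Delta$.

## 6 Conclusions

When $\rho b<1$, a neighborhood of radius $O(\log(1/\varepsilon))$ determines each mLPR to accuracy $\varepsilon$, and the full version is computable in polynomial time. When $\rho b>1$, neither guarantee holds in general, with the computational half conditional on one-way functions. The score distributions enter this threshold only through their Bhattacharyya coefficient.

Three limitations remain. The exponent in Theorem 7 grows as $\lambda\to1$, and we make no claim of practical speed. The model is taken to be known. Finally, the hard instances obey the OR rule. Our algorithm covers the AND rule as well, but the threshold within that narrower class may be larger.

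# Appendices

## A Proofs of Theorems

### A.1 Proof of Theorem 7

**Proof** Choose
$$\zeta=\frac{\varepsilon}{8K},\qquad H=\Big\lceil\log_2\frac{4K}{\varepsilon\zeta}\Big\rceil,\qquad L_0=\Big\lceil2\beta\log\frac{64K^3H^2}{\varepsilon^2\zeta^2}\Big\rceil,$$
and put $L=1+\Delta L_0$ and $T=\lceil K|\mathcal C|(4KH/\varepsilon)^2\rceil$. Since $L=O(\log(K/\varepsilon))$, the running time is polynomial.

Let $e_j$ be the TV distance from $\mu_j$ after stage $j$, if that stage were started from an exact draw of $\mu_{j-1}$. Markov kernels contract TV, so the final error is at most $\sum_je_j$. It suffices to show that $\mathbb Ee_j\le\varepsilon/K$.

*The new score.* Put $z_j=\mathbb E_{\nu_j}w_j(Y_j)$. Given $S_{[j-1]}$, the density of $S_j$ is $z_j\max\{f_0^{(j)},f_1^{(j)}\}$. The maximum integrates to at most two, so $\mathbb P(z_j<\zeta)\le2\zeta$.

*The intermediate laws.* The normalizing constant of $\nu_{j,t}$ is nonincreasing in $t$ and lies between $z_j$ and $z_j+2^{-t}$. Consequently
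$$\nu_{j,0}=\nu_j,\qquad\nu_{j,t-1}\le2\nu_{j,t},\qquad\nu_{j,t}\le\frac{\nu_j}{z_j},\qquad\mathrm{TV}(\nu_{j,H},\mu_j)\le\frac{2^{-H}}{z_j}.$$

*The clusters.* Let $\delta_j$ be the probability that two independent draws from $\nu_j$ have a cluster larger than $L$. Deleting $j$ splits such a cluster into at most $\Delta$ pieces, one of which is larger than $L_0$. Proposition 4 with $J=[j-1]$ gives
$$\mathbb E\delta_j\le4Ke^{-L_0/(2\beta)}\le\Big(\frac{\varepsilon\zeta}{4KH}\Big)^2.$$
The corresponding probability for $\nu_{j,t}$ is at most $\delta_j/z_j^2$.

Apply Proposition 6 at each of the $H$ levels when $z_j\ge\zeta$, and use $e_j\le1$ otherwise. Then
$$\mathbb Ee_j\le2\zeta+\frac{2^{-H}}\zeta+H\sqrt{\frac{K|\mathcal C|}T}+\frac{H\sqrt{\mathbb E\delta_j}}\zeta.$$
Each term is at most $\varepsilon/(4K)$. ■

### A.2 Proof of Theorem 9

We use acyclic circuits without inputs. Their gates are RANDOM (one fair output bit), NAND, COPY (one input and two outputs), and three kinds of sinks: DISCARD, PUBLISH and TARGET. Each wire joins two gates, and each gate has at most three wires. Under *$p$-leakage*, each wire is revealed independently with probability $p$.

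**Lemma 10** *Fix $f_0,f_1,b$ as in Theorem 9, and $p\in(0,1)$. Every circuit with $N$ gates and every integer $d\ge1$ yield an OR model with $O(Nd)$ classes and growth $(A,b)$ such that:*

*(i) each target value is the label of one designated class, and each published value is the label of $d$ designated classes;*

*(ii) the scores of all other classes can be generated from the $p$-leakage, with the correct joint law with the values of the circuit.*

*The constants depend only on $f_0,f_1,b,p$. Alternatively, the growth condition can be replaced by $\Delta=O(1+\omega^{-1}\log(1/p))$.*

**Proof** *Chains.* For even $\ell$, a chain carrying a bit $x$ consists of $\ell$ classes with labels $x,1-x,x,\dots$, each a child of the previous one. Let $Q_x$ be the density of its scores, and put $\omega_\ell=\int\min\{Q_0,Q_1\}$. Then
$$\omega_\ell=\rho^\ell\,\mathbb Ee^{-|V|/2},\qquad V=\sum_{i=1}^\ell(-1)^i\log\frac{f_1}{f_0}(s_i),$$
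where the $s_i$ are independent with density $\sqrt{f_0f_1}/\rho$.

Under this density $\mathbb E(f_1/f_0)^{\pm1/2}\le1/\rho$, so the log-ratio has a finite variance $\sigma^2$. Thus $V$ has mean zero and variance $\ell\sigma^2$. Jensen's inequality gives $\omega_\ell\ge\rho^\ell e^{-\sigma\sqrt\ell/2}$.

Put $m=\lceil\omega_\ell^{-1}\log(1/p)\rceil$. Since $b>1/\rho$, we can fix $\ell$ so that $(3m)^{1/\ell}\le b$.

*The model.* Replace each wire by $m$ chains, whose bits are uniform subject to their XOR being the value of the wire. To arrange this, make the first classes of $m-1$ chains independent fair roots. The first class of the remaining chain is a function of these roots and of the last classes of the chains entering the source gate. If the source is RANDOM, it is a fair root too.

For each gate, add a *cap* class whose parents are the at most $3m$ chain ends at that gate. At a TARGET or PUBLISH gate, the cap's label is the value of the incoming wire. Elsewhere it is zero. Below each PUBLISH cap, attach a path of $d-1$ copies. This proves (i).

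Finally, give every non-root class a private extra parent that is always positive. The OR rule then holds.

*Growth.* Ignore the extra parents at first. Each cap forms a clique with its parents. These cliques are disjoint, and each of their vertices has at most one outside edge.

An induced path uses at most one edge of each clique. Between two successive clique edges it traverses an entire chain. Hence at most $3(3m)^{t/\ell+1}\le9m\,b^t$ induced paths with $t$ edges start at any class.

The neighbors of an extra parent form a clique, so it can only be an endpoint of an induced path. All degrees are bounded, so restoring the extra parents changes only the constant $A$.

*The scores.* Given the values of the circuit, the scores on different wires are independent. Generate each chain's scores from the common part of $Q_0,Q_1$ with probability $\omega_\ell$. With probability $1-(1-\omega_\ell)^m\ge1-p$, this happens for at least one chain of a given wire. The other chains then carry jointly uniform bits, whatever the value of the wire.

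So the scores on a wire with value $x$ have law $(1-p)R+pR_x$, where $R$ does not depend on $x$. Draw from $R_x$ if the wire is revealed, and from $R$ otherwise. The remaining undesignated classes have constant labels. This proves (ii).

For the alternative bound, use $\ell=1$ and $m=\lceil\omega^{-1}\log(1/p)\rceil$. The argument for (ii) is unchanged, and all degrees are $O(m)$. ■

Our reductions need not sample these laws efficiently. They can draw a candidate from each law at each location in advance, and a successful choice of candidates can be fixed as advice.

The next lemma is a form of the recursive construction of Ananth et al. (2018). We prove the version that we need.

**Lemma 11** *There is an absolute $p_0>0$ with the following property. Every circuit $F$ with $N$ gates and one TARGET can be converted to a circuit $F^*$ with $N(\log N)^{O(1)}$ gates and the same target value. The published values of $F^*$ determine those of $F$.*

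*On an event of probability at least $1/2$, depending only on which wires are revealed, the published values and $p_0$-leakage of $F^*$ can be generated efficiently from the published values of $F$, with the correct joint law with the target.*

**Proof** We use the theorem of Ben-Or et al. (1988); see Asharov and Lindell (2017) for a full proof. Any randomized three-party function given by a finite Boolean circuit has an exact protocol with this property: given all inputs and outputs, the law of each single party's view depends only on that party's own inputs and outputs.

In one round of conversion, replace each wire by three uniform XOR shares, one for each party. Replace each RANDOM, NAND or COPY gate by a circuit, called its gadget, that runs such a protocol and outputs fresh shares. Every gate of a gadget belongs to one party, and its wires are functions of that party's view.

Replace each DISCARD or PUBLISH by three gates of the same kind. Replace the TARGET by a gadget that XORs its shares and feeds a TARGET. Let $c$ bound the size of every gadget. We perform $\lceil\log_2\log_2(4N)\rceil$ rounds.

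In the final circuit, call a gate *exposed* if one of its outgoing wires is revealed. Going back one round:

- the TARGET is exposed if its gadget contains an exposed gate;
- any other gate is exposed if its gadget contains at least two.

In addition, PUBLISH gates are exposed at every level.

We claim that, given the exposure pattern, the values at the exposed gates of one level suffice to generate those of the next. Given all values at the earlier level, the sharings of its wires are independent and uniform. Given all sharings, the interiors of the gadgets are independent. We may therefore proceed as follows.

1. For a wire touching an exposed gate, draw a full sharing of its known value.
2. For any other wire, each endpoint needs the share of at most one party. Draw these at most two shares as independent fair bits.
3. Draw the interior of each exposed gadget given its input and output shares.
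4. In any other gadget that contains an exposed gate, draw its owner's view given the owner's shares.

This proves the claim.

Within a level, exposures are independent. Suppose gates other than PUBLISH and TARGET are exposed with probability at most $q$. One round earlier the bound is $c^2q^2$, and the exposure probability of the TARGET increases by at most $cq$.

Take $p_0=1/(16c^2)$. Initially $q\le2p_0$, so $c^2q\le8^{-2^i}$ after going back $i$ rounds. The TARGET of $F$ is thus exposed with probability at most $\sum_{i\ge0}8^{-2^i}<1/4$. By the number of rounds and a union bound, its other non-PUBLISH gates contribute at most $1/4$. With probability at least $1/2$, only the PUBLISH gates of $F$ are exposed. Iterating the claim completes the proof. ■

**Proof of Theorem 9(b)** One-way functions give a pseudorandom generator $G:\{0,1\}^u\to\{0,1\}^{2u}$ (Håstad et al., 1999). Let $F$ draw a fair target bit $\tau$. It publishes $G$ of a random seed if $\tau=1$, and a uniform string if $\tau=0$. Apply Lemma 11, and then Lemma 10 with $p=p_0$ and $d=u$. The number of classes is polynomial in $u$. Let $k$ be the target class.

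Each published bit of $F^*$ can be read from its $u$ scores with error at most $\rho^u$. A uniform string lies in the image of $G$ with probability at most $2^{-u}$. So the Bayes error for $\tau$ is $o(1)$, and
$$\mathbb E|\eta_k-\tau|=2\,\mathbb E\,\eta_k(1-\eta_k)=o(1).\tag{A.1}$$

Let $E$ be the event that the event of Lemma 11 occurs and $S_k$ comes from the common part. It has probability at least $\omega/2$ and is independent of the values of $F$. On $E$, all scores can be generated from the published string of $F$.

We may clip an efficient estimate $\hat\eta_k$ to $[0,1]$. Pseudorandomness gives
$$\mathbb E\big[|\hat\eta_k-\tau|\bigm|E\big]=\tfrac12-\tfrac12\big(\mathbb E[\hat\eta_k\mid E,\tau=1]-\mathbb E[\hat\eta_k\mid E,\tau=0]\big)\ge\tfrac12-o(1).$$
With (A.1), this yields $\mathbb E|\hat\eta_k-\eta_k|\ge\omega/4-o(1)$. ■

**Proof of Theorem 9(a)** Let $F$ draw $\tau$ and copy it. One copy goes to the TARGET. The other passes through $u$ COPY gates, whose spare outputs are discarded, and is then published. Apply the two lemmas as before. Now $K\le u(\log u)^{O(1)}$, and (A.1) still holds.

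The designated published classes lie at distance greater than $u$ from $k$. Replacing PUBLISH by DISCARD therefore does not change the joint law of $\tau$ and the scores within distance $u$. After this replacement nothing is published, so these scores are independent of $\tau$ on $E$. Hence $\mathbb E|\eta_k^{(r)}-\tau|\ge\omega/4$ for all $r\le u$, and (A.1) gives the result.

The degree versions of (a) and (b) follow from the alternative bound in Lemma 10, since $p_0$ is absolute. ■

**Proof of Theorem 9(c)** Let $h_2$ be binary entropy. Choose $\kappa\in(0,1/4)$ with $h_2(2\kappa)\le\omega/4$, and an integer $s\ge4/(\kappa^2(1-\omega)^2)$. Take a strong generator with output $W\in\{0,1\}^{su}$, and publish all its output bits. The circuit has $N'=O(u)$ wires.

Put $a=\lfloor\gamma u/2\rfloor$, and fix a constant $p$ with $4pN'\le\omega a/8$ for large $u$. Apply Lemma 10 with $d=1$, so that $K=O(u)$. Write $S_i$ and $\eta_i$ for the score and mLPR of the designated class with label $W_i$.

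*The posterior nearly knows many bits.* Put $\xi_i=\mathbb P(W_i=1\mid S_1,\dots,S_{i-1})$. The chain rule and Pinsker's inequality give
$$u\log2\ge\sum_iI(W_i;S_i\mid S_1,\dots,S_{i-1})\ge2(1-\omega)^2\sum_i\mathbb E\,\xi_i(1-\xi_i).$$
Further conditioning reduces expected variance, so $2\mathbb E\,\xi_i(1-\xi_i)\ge\mathbb E|\eta_i-W_i|$. Hence some set $B$ of $a$ outputs satisfies
$$\sum_{i\in B}\mathbb E|\eta_i-W_i|\le\kappa^2a/4.$$

*A good ranking nearly recovers them.* Suppose an efficient ranking has $\mathbb E\,\mathrm{Reg}\le\kappa^2a^2/4$ for infinitely many $u$. Let $Z$ count the pairs in $B$ in which a negative class precedes a positive one. By (3.1),
$$Z\le\mathrm{Reg}+a\sum_{i\in B}|\eta_i-W_i|.$$
So $Z\le\kappa^2a^2$ with probability at least $1/2$.

Cut the ranking of $B$ at the true number of positives. If there are $e$ false positives, there are also $e$ false negatives, and $Z\ge e^2$. Thus, with probability at least $1/2$, $W_B$ is within Hamming distance $2\kappa a$ of the indicator of a prefix. Call this event *success*.

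*A distinguisher.* Given a string $W$, draw the output scores according to its bits. Generate the other scores by Lemma 10(ii), using uniform guesses for the values of the revealed wires. Run the ranking algorithm and accept on success.

Suppose $W$ comes from the generator. At most $4pN'$ wires are revealed with probability at least $3/4$. With the true leakage, this event and success occur together with probability at least $1/4$. Accounting for the guesses, the distinguisher accepts with probability at least $\frac14\,2^{-\omega a/8}$.

Suppose instead that $W$ is uniform. Let $B_0\subseteq B$ index the scores drawn from the common part. Given $B_0$, the ranking and the other bits, $W_{B_0}$ is uniform. At most $(a+1)2^{h_2(2\kappa)a}$ values of $W_B$ give success. Since $\mathbb E2^{-|B_0|}=(1-\omega/2)^a$, the acceptance probability is at most
$$(a+1)2^{\omega a/4}(1-\omega/2)^a\le(a+1)2^{-\omega a/4}.$$

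For large $u$ the advantage exceeds $2^{-\gamma u}$, a contradiction. Therefore $\mathbb E\,\mathrm{Reg}>\kappa^2a^2/4\ge cK^2$ for all large $u$. ■
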